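# OPTIMAL EXTRACTION OF EXACTLY UNBIASED SAMPLES FROM BIASED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent observations are drawn from $G=H\circ F$, where the link $H$ is known and the distribution $F$ is arbitrary. For smooth links, we show that the ranks alone suffice to select $m$ observations that are exactly independent with distribution $F$. The smallest expected number of observations needed by any procedure is $(\gamma+o(1))m$, where $\gamma$ is an entropy constant of the link. If a vanishing total variation error is allowed, the cost becomes a Fisher information constant, and we compute the limit of Le Cam's deficiency. Upper and lower risk bounds for direct data therefore carry over to biased data. The two costs coincide for Poisson pile-up, but their ratio is unbounded over random minima.

**Keywords.** Biased data. Pile-up model. Exact simulation. Ranks. Le Cam deficiency.

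## 1. Introduction

Many instruments record only the smallest of a random number of independent variables. In fluorescence lifetime measurements, for example, only the first photon after each laser pulse is timed. The data $Z_1,Z_2,\dots$ are then independent and identically distributed (i.i.d.) with distribution function

$$G=H\circ F, \tag{1}$$

where $F$ is the distribution of interest and $H$ is a known link.

Comte and Rebafka (2015) estimate the density of $F$ in this model. They combine two bias corrections with kernel and projection methods, bound the risk of each estimator, and ask whether one correction is best. Deconvolution requires a separate analysis (Comte and Rebafka, 2012). Two more basic questions lie behind this work. Can the bias be removed from the sample itself, so that every method for direct data applies? And how many biased observations does an unbiased one cost?

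When the bias is a known function of $z$, as in Vardi (1982) or Efromovich (2004), rejection sampling is available. In model (1) the acceptance probability depends on the unknown value $G(z)$. Replacing it by a rank produces errors of order $n^{-1/2}$, which are not negligible in the joint law of $n$ variables. Simulating from an estimate of $F$ also fails, since an arbitrary distribution cannot be estimated in total variation.

We answer both questions with no assumption on $F$. Our main result, Theorem 4.1, selects an exact $m$-sample of $F$ from $(\gamma+o(1))m$ observations on average, and shows that no sequential procedure does better. Theorem 4.2 solves the corresponding problem for approximate samples.

The closest work on exact conversion is that of Li and Liu (2026). They show that, for finitely many states, the optimal sequential rate is a ratio of Kullback–Leibler divergences. Mu et al. (2021) treat two states and fixed sample sizes. Our lower bound is the classical argument of Wald (1945). The new point is that this bound is attained on the undominated family of all distributions, by a rule that only discards data.

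Our construction uses Bernstein polynomials in the manner of Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005; Holtz et al., 2011; Mendo, 2019). Those constructions produce one output at a time, which can be arbitrarily wasteful here (Proposition 4.1). The approximate problem belongs to the comparison of experiments (Le Cam, 1974; Torgersen, 1991; Axelrod et al., 2024), where the Gaussian expression in Theorem 4.2 is familiar from shift experiments.

Section 2 states the assumptions and Section 3 defines the procedures and their costs. The results are given in Section 4 and applied to the pile-up model in Section 5. Section 6 contains the proofs.

## 2. Model and assumptions

2.1. **Notations.** We write $\dot u$ and $\ddot u$ for derivatives, $D(P\|Q)$ for the Kullback–Leibler divergence, and $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. The $i$-th smallest of $Z_1,\dots,Z_n$ is $Z_{i:n}$. For a nonnegative vector $k$, $|k|$ is the sum of its coordinates. Positive constants $c,C$ may change from line to line.

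2.2. **Model and assumptions.** As in Comte and Rebafka (2015), $H$ is a twice differentiable increasing bijection of $[0,1]$ with

$$a:=\min\dot H>0,\qquad \dot H\le d,\qquad |\ddot H|\le b. \tag{2}$$

This is assumed throughout. We call $H$ *smooth* if it also belongs to $C^\infty[0,1]$. Put

$$W=H^{-1},\qquad w=\dot W,\qquad \lambda=\log w .$$

Then $w$ is a density on $[0,1]$ with maximum $1/a$, and $w$ and $\lambda$ are Lipschitz.

We may write $Z_i=G^{-1}(V_i)$ with i.i.d. uniform $V_i$, where the quantile functions satisfy $G^{-1}=F^{-1}\circ W$. Hence $G^{-1}$ maps a variable with density $w$ to a variable with distribution $F$. This remains true when $F$ has atoms.

## 3. Debiasing procedures

3.1. **Exact procedures and rank selections.** An *exact procedure* reads $Z_1,Z_2,\dots$ up to a possibly randomized stopping time $T$ and returns a vector of $\mathbb R^m$. For every $F$, the time $T$ must be almost surely finite and the output must have law $F^{\otimes m}$.

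A *rank selection* is much more restricted. It draws an integer $T$ and distinct ranks $i_1,\dots,i_m\le T$ independently of the data, and returns $(Z_{i_1:T},\dots,Z_{i_m:T})$. By Section 2.2, it is exact as soon as it turns uniform data into an i.i.d. sample with density $w$.

The ranks of a uniform sample are independent of its order statistics. So any randomized rule based on the ranks of $V_1,\dots,V_T$, with $T$ independent of the data, is in law a rank selection. In particular, rank selections run on disjoint batches can be concatenated.

For a fixed sample size, the best approximation error is the deficiency

$$\delta(n,m)=\inf_{\mathcal K}\sup_F\|\mathcal K(H\circ F)^{\otimes n}-F^{\otimes m}\|_{TV},$$

where the infimum is over all Markov kernels from $\mathbb R^n$ to $\mathbb R^m$.

3.2. **Constants of the link.** Let $\rho(x)=x-1-\log x$. For an increasing bi-Lipschitz bijection $\tau\ne\mathrm{id}$ of $[0,1]$, set

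$$D_G(\tau)=\int_0^1\rho(\dot\tau),\qquad D_F(\tau)=\int_0^1w\,\rho\Big(\dot\tau\,\frac{w\circ\tau}{w}\Big),\qquad \gamma=\gamma(H)=\sup_\tau\frac{D_F(\tau)}{D_G(\tau)}. \tag{3}$$

If $F$ is continuous, $G'=\tau\circ G$ and $F'=W\circ G'$, then $D_G(\tau)=D(G\|G')$ and $D_F(\tau)=D(F\|F')$.

Let $\mathbb H$ be the space of absolutely continuous $h$ with $h(0)=h(1)=0$ and $\dot h\in\mathbb L^2[0,1]$. The corresponding Fisher informations and their max-min values are

$$I_G(h)=\int_0^1\dot h^2,\qquad I_F(h)=\int_0^1\frac{(w\dot h+\dot wh)^2}{w},\qquad \sigma_k=\sup_{\substack{E\subset\mathbb H\\ \dim E=k}}\ \min_{h\in E\setminus\{0\}}\frac{I_F(h)}{I_G(h)}.$$

**Proposition 3.1.** *The sequence $(\sigma_k)$ is nonincreasing with limit $1/a$. Moreover $\sigma_1\le\gamma\le C$, where $C$ depends only on $a,b,d$.*

## 4. Theoretical results

4.1. **Exact debiasing.**

**Theorem 4.1.**

*(i) Every exact procedure with $m$ outputs satisfies $\mathbb E_FT\ge\gamma m$ at every continuous $F$.*

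*(ii) Let $H$ be smooth and $\varepsilon>0$. For all large $m$ there is an exact rank selection with $m$ outputs such that*
$$\mathbb ET\le(\gamma+\varepsilon)m$$
*and $T$ has finite moments of all orders.*

The outputs are original observations, so they keep any marks attached to them, such as a wavelength or covariates. If $F$ is continuous and the bias leaves the conditional law of the marks unchanged, as for random minima, we obtain an exact sample of the joint distribution.

In general the outputs must be selected jointly.

**Proposition 4.1.** *For the links with $w(v)=1+\cos(2\pi kv)/(2k)$, $k\ge1$, the constant $\gamma$ is bounded in $k$. Every exact rank selection with one output has $\mathbb ET\ge ck$.*

4.2. **Approximate debiasing.** For $R>0$ define

$$\Delta(R)=\lim_{k\to\infty}\Big\|\bigotimes_{j\le k}\mathcal N\big(0,\max(1,R\sigma_j)\big)-\mathcal N(0,1)^{\otimes k}\Big\|_{TV}.$$

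**Theorem 4.2.** *Under (2) alone, if $m/n\to R\in(0,\infty)$ and $R\neq a$, then $\delta(n,m)\to\Delta(R)$. The limit is attained by rank selections.*

By Proposition 3.1 there are three regimes:

- $\Delta(R)=0$ for $R\le1/\sigma_1$;
- $0<\Delta(R)<1$ for $1/\sigma_1<R<a$;
- $\Delta(R)=1$ for $R>a$.

Thus an exact unbiased observation costs $\gamma$ biased ones, and an asymptotically exact one costs $\sigma_1$. Rejection sampling with $G$ known would cost $1/a$.

4.3. **Consequences for estimators.**

**Corollary 4.1.** *Let $H$ be smooth, $0<R<1/\gamma(H)$, $R'>\gamma(H^{-1})$ and $p,q>0$. For every estimator $\hat\theta$ based on $\lfloor Rn\rfloor$ direct observations there is a randomized estimator $\tilde\theta$ based on $Z_1,\dots,Z_n$ such that*
$$\big|\mathbb E\,\mathcal L(\tilde\theta,F)-\mathbb E\,\mathcal L(\hat\theta,F)\big|\le Cn^{-p}$$
*for every $F$ and every loss $\mathcal L$ with values in $[0,n^q]$. Conversely, every estimator based on $Z_1,\dots,Z_n$ is reproduced in the same sense from $\lceil R'n\rceil$ direct observations. The constant depends only on $H,R,R',p,q$.*

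For such losses, every oracle inequality and every minimax lower bound for direct data holds in model (1), up to a constant factor in the sample size and a negligible remainder. This covers density estimation in any norm, deconvolution, shape constraints, tests and confidence bands. The factors are worst-case over decision problems, so a particular loss may admit better constants.

## 5. Application to the pile-up model

Let $Z=\min(Y_1,\dots,Y_N)$, where the $Y_i$ are i.i.d. with distribution $F$ and $N\ge1$ is independent of them. Then $H(u)=1-\mathbb E(1-u)^N$ and $a=\mathbb P(N=1)$. The link is smooth when $a>0$ and all moments of $N$ are finite.

**Proposition 5.1.**

*(i) If $1/\dot H$ is convex, then $\gamma=\sigma_1=1/a$. This covers zero-truncated Poisson, binomial and negative binomial counts.*

*(ii) If $N$ is uniform on the two-point set $\{1,k\}$, then $1/a=2$ but $\sigma_1\ge(1/4+o(1))\,k/\log k$.*

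*(iii) There are laws of $N$ on $\{1,\dots,k\}$ for which $\sigma_1$ stays bounded while $\gamma\ge c\log k$.*

In (ii), half of the data are already unbiased, yet the cost is arbitrarily large. By (iii), exactness can be arbitrarily more expensive than asymptotic exactness.

For the Poisson model with parameter $\mu$, an optimal rule is elementary. With $c=1-\mathrm e^{-\mu}$ we have $W(v)=\sum_{j\ge1}c^jv^j/(j\mu)$. Draw $T$ with $\mathbb P(T=j)=c^j/(j\mu)$ and return the maximum of $T$ observations. Its distribution function is $W\circ G=F$. Such reversals of random extremes are studied by Valero and Ginebra (2025).

Here $\mathbb ET=(\mathrm e^\mu-1)/\mu=1/a$, so Theorem 4.1(i) shows that this rule cannot be improved. For the fluorescence data of Comte and Rebafka (2015), where $\mu=0.166$, it would retain about 16,000 of the 17,402 observations. For general links we make no claim on the computing time of the optimal selection.

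## 6. Appendix

6.1. **Proof of Proposition 3.1.** We have $|I_F(h)-\int w\dot h^2|\le C(\|h\|_2\|\dot h\|_2+\|h\|_2^2)$. The functions vanishing at all multiples of $1/K$ satisfy $\|h\|_2\le\|\dot h\|_2/K$ and form a subspace of codimension $K-1$. Hence $\sigma_K\le1/a+C/K$.

Those supported in one cell containing a maximizer of $w$ form an infinite-dimensional space on which $I_F/I_G\ge1/a-C/K$. So $\sigma_k\ge1/a$ for all $k$. Monotonicity is clear.

For smooth $h\in\mathbb H$, dominated convergence gives $D_F(\mathrm{id}+th)\sim t^2I_F(h)/2$ as $t\to0$, and likewise for $D_G$. Smooth functions are dense in $\mathbb H$, so $\sigma_1\le\gamma$.

Now let $h=\tau-\mathrm{id}$. Pinsker's inequality gives

$$\|h\|_\infty^2\le\|\dot h\|_1^2\le2D_G(\tau). \tag{4}$$

Since $\rho(xy)=\rho(x)+\rho(y)+(x-1)(y-1)$, we get $D_F\le D_G/a+C\|h\|_\infty^2+C\|h\|_\infty\|\dot h\|_1\le CD_G$. □

We record one more identity. Write $D_F=\int w(\lambda-\lambda\circ\tau-\log\dot\tau)$ and use $-\int w\dot\lambda h=\int w\dot h$. This gives

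$$D_F(\tau)=\int_0^1w\,\rho(\dot\tau)-\int_0^1w\beta,\qquad \beta=\lambda\circ\tau-\lambda-\dot\lambda h. \tag{5}$$

6.2. **Positive series.** Let $\mathbb S_q=\{s\in[0,1]^q:|s|=1\}$. Let $\mathcal P_q$ be the set of power series $\Phi=\sum_{N\ge0}\Phi_N$, where $\Phi_N$ is a homogeneous polynomial of degree $N$ in $q$ variables with nonnegative coefficients, and

$$\sum_N(1+N)^p\sup_{\mathbb S_q}\Phi_N<\infty\quad\text{for all }p\ge0.$$

We say that $\Phi$ *represents* its sum on $\mathbb S_q$. A function can have many representations. We put $\Phi^\sharp=\sum_NN\Phi_N$, which is continuous on $\mathbb S_q$.

The displayed sums are submultiplicative. Hence $\mathcal P_q$ is closed under sums, products and exponentials, with

$$(\Phi\Theta)^\sharp=\Phi^\sharp\Theta+\Phi\Theta^\sharp,\qquad(\mathrm e^\Theta)^\sharp=\Theta^\sharp\mathrm e^\Theta .$$

We may also replace the variables by sums over the parts, possibly empty, of a partition of another set of variables. This substitution commutes with $\sharp$.

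The first lemma turns debiasing into a question about degrees.

**Lemma 6.1.** *Suppose that $\Phi\in\mathcal P_{m+1}$ represents $\prod_{i=1}^mw(s_1+\dots+s_i)$. Then there is an exact rank selection with $m$ outputs, with all moments of $T$ finite, such that*
$$\mathbb ET=m+\mathbb E\big[\Phi^\sharp(S)/\Phi(S)\big],$$
*where $S\in\mathbb S_{m+1}$ is the vector of spacings of an $m$-sample with density $w$.*

*Proof.* Write $\Phi=\sum_k\alpha_ks^k$ in multi-index notation. Given $k\in\mathbb N^{m+1}$, take $T=m+|k|$ and $i_j=j+k_1+\dots+k_j$. In terms of its spacings, $(V_{i_j:T})_{j\le m}$ has density $T!\,s^k/k!$.

Mix these densities with weights $\pi_k=m!\,\alpha_k\,k!/(m+|k|)!$. The result is $m!\,\Phi$, the density of a sorted $m$-sample from $w$. Integration gives $\sum\pi_k=1$ and

$$\sum_k\pi_k|k|^p=m!\int\sum_NN^p\Phi_N<\infty .$$

Draw $k$ from $\pi$ and return the selected points in uniformly random order. The case $p=1$ gives the formula for $\mathbb ET$. □

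On $\mathbb S_q$ we use the coordinates $s_1,\dots,s_{q-1}$. Let $\|\varphi\|_{(r)}$ be the largest supremum norm of a derivative of order at most $r$, and let

$$L=\frac12\sum_{i,j<q}(s_i\mathbb 1_{i=j}-s_is_j)\,\partial_i\partial_j .$$

The next lemma is a quantitative form of the residual iteration of Keane and O'Brien (1994).

**Lemma 6.2.** *There is $C_0=C_0(q)$ with the following property. If $\varphi\in C^\infty(\mathbb S_q)$ and the integer $N\ge1$ satisfy $N\varphi-L\varphi\ge C_0\|\varphi\|_{(4)}/N$ on $\mathbb S_q$, then $\varphi$ is represented by some $\Phi\in\mathcal P_q$ with*
$$\Phi^\sharp\le N\varphi+C_0\|\varphi\|_{(4)}/N\quad\text{on }\mathbb S_q.$$
*In particular, every positive $C^\infty$ function has a representation in $\mathcal P_q$.*

*Proof.* Let $B_N\varphi(s)=\mathbb E\varphi(X/N)$, with $X$ multinomial with parameters $(N,s)$. This is a homogeneous polynomial of degree $N$, with nonnegative coefficients if $\varphi\ge0$.

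For $|\alpha|=j\le N$, differentiation gives

$$\partial^\alpha B_N\varphi(s)=\frac{N(N-1)\cdots(N-j+1)}{N^j}\ \mathbb E\,\partial^\alpha\varphi\Big(\frac{X'+\xi}N\Big).$$

Here $X'$ is multinomial with parameters $(N-j,s)$, and $\xi$ is a sum of $j$ coordinate vectors multiplied by independent uniform variables. For $j>N$ the derivative vanishes. The mean and second moment of $(X'+\xi)/N-s$ are $O(1/N)$, and the third and fourth central moments of $X/N$ are $O(N^{-2})$. Taylor's formula therefore yields

$$\|B_N\varphi\|_{(r)}\le\|\varphi\|_{(r)},\quad\|B_N\varphi-\varphi\|_{(r)}\le\frac{C_r\|\varphi\|_{(r+2)}}N,\quad\Big\|B_N\varphi-\varphi-\frac{L\varphi}N\Big\|_\infty\le\frac{C\|\varphi\|_{(4)}}{N^2}. \tag{6}$$

Set $N_0=N$ and $N_j=4^{j-1}N$ for $j\ge1$. Define $\varphi_0=\varphi$ and $\varphi_{j+1}=\varphi_j-B_{N_j}\varphi_j$. Apply the second bound of (6) to the last $p$ steps and the first bound to the others. For $j\ge p$ we get

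$$\epsilon_j:=\|\varphi_j\|_\infty\le C_p\,2^jN_j^{-p}\|\varphi\|_{(2p)}. \tag{7}$$

With $p=2$, this gives $\epsilon:=\sum_{j\ge2}\epsilon_j\le C\|\varphi\|_{(4)}/N^2$ and $\sum_{j\ge2}N_j\epsilon_j\le C\|\varphi\|_{(4)}/N$. The series

$$\Phi=B_N(\varphi+\varphi_1-\epsilon)+\sum_{j\ge2}B_{N_j}(\varphi_j+\epsilon_j)$$

sums to $\varphi$ on $\mathbb S_q$. If $C_0$ is large, the third bound of (6) gives $\varphi+\varphi_1-\epsilon\ge0$. So all coefficients are nonnegative, and (7) shows that $\Phi\in\mathcal P_q$. The first term is at most $\varphi$, whence $\Phi^\sharp\le N\varphi+2\sum_{j\ge2}N_j\epsilon_j$. □

The key lemma says that, for a high power of a function, the degree needed at a point is governed by a monomial touching the function from below at that point.

**Lemma 6.3.** *Let $\Psi\in C^\infty(\mathbb S_q)$ vanish at an interior point $s^*$. Suppose that, for some $\kappa\in[0,\infty)^q$,*
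$$\Psi(s)\ge\sum_j\kappa_j\log(s_j/s_j^*)\quad\text{for all interior }s. \tag{8}$$
*Then for every $\varepsilon>0$ there are an integer $M\ge1$ and $\Phi\in\mathcal P_q$ representing $\mathrm e^{M\Psi}$ with $\Phi^\sharp(s^*)\le M(|\kappa|+\varepsilon)$.*

*Proof.* Put $y_j=\log(s_j/s_j^*)$, $k=\kappa+\varepsilon s^*/3$ and $\psi=\Psi-\langle k,y\rangle$. Since $-\langle s^*,y\rangle=\sum_js^*_j\rho(\mathrm e^{y_j})$, assumption (8) gives

$$\psi\ge c\min(\|y\|^2,\|y\|). \tag{9}$$

Thus $\psi$ has its minimum at $s^*$. As $s_j/s^*_j-1=y_j+O(y_j^2)$, there is a positive semidefinite matrix $Q$ with $\psi=\frac12y^\top Qy+O(\|y\|^3)$ near $s^*$. Fix $\eta\in(0,1)$ with $\eta L\psi(s^*)\le\varepsilon/3$.

*A polynomial minorant.* Let $\zeta$ be a vector of independent random signs. Round each coordinate of $Mk+\sqrt{(1-\eta)M}\,Q^{1/2}\zeta$ to a neighbouring integer, independently and without bias, and call the result $X$. For large $M$, all $X_j\ge1$. The polynomial

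$$P(s)=\mathbb E\prod_j(s_j/s^*_j)^{X_j}$$

has nonnegative coefficients and vanishes on the boundary of $\mathbb S_q$. It satisfies $P(s^*)=1$ and $P^\sharp(s^*)=M|k|$. By Hoeffding's lemma and the bound $\|X-Mk\|\le C\sqrt M$,

$$\Lambda:=\log P-M\langle k,y\rangle\le\min\Big\{\frac{(1-\eta)M}2y^\top Qy+\frac{\|y\|^2}8,\ C\sqrt M\|y\|\Big\}.$$

On a neighbourhood of $s^*$ that does not depend on $M$, we have $\frac{1-\eta}2y^\top Qy\le(1-\eta/2)\psi$. Use the first bound there and the second elsewhere. By (9), for large $M$ we get $\Lambda<M\psi$ whenever $y\ne0$. Fix such an $M$, with $M\ge6/\varepsilon$.

The function $\varphi=\mathrm e^{M\Psi}-P$ is then smooth on $\mathbb S_q$, vanishes at $s^*$ and is positive elsewhere. Since $\mathrm{Cov}(X)\succeq(1-\eta)MQ$, near $s^*$ we have

$$\varphi=M\psi-\Lambda+O(\|y\|^3)\le\eta M\psi+O(\|y\|^3).$$

Therefore $0\le L\varphi(s^*)\le M\varepsilon/3$.

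*The remainder.* Let $A=L\varphi(s^*)+1$ and $\tilde\varphi=\varphi+AP/N$. Then

$$N\tilde\varphi-L\tilde\varphi=N\varphi+(AP-L\varphi)-\frac AN\,LP .$$

The bracket is at least $1/2$ on a neighbourhood of $s^*$, and $N\varphi\to\infty$ uniformly outside it. So the right side is at least $1/4$ for large $N$, while $\|\tilde\varphi\|_{(4)}$ stays bounded.

For large $N>A$, Lemma 6.2 represents $\tilde\varphi$ by some $\tilde\Phi\in\mathcal P_q$ with $\tilde\Phi^\sharp(s^*)\le A+1$. Then $\Phi=(1-A/N)P+\tilde\Phi$ represents $\mathrm e^{M\Psi}$, and

$$\Phi^\sharp(s^*)\le M|k|+M\varepsilon/3+2\le M(|\kappa|+\varepsilon).\qquad\square$$

6.3. **Proof of Theorem 4.1.** (i) We may assume $\mathbb E_FT<\infty$. Take $G'$ and $F'$ as after (3). The log-likelihood ratio of one observation is bounded. By Wald's identity, the divergence between the stopped experiments under $F$ and $F'$ equals $\mathbb E_FT\cdot D_G(\tau)$. By data processing it is at least $mD_F(\tau)$. Take the supremum over $\tau$.

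(ii) The function in Lemma 6.1 has a growing number of variables. We factor it into a high power of a function of $K$ variables and a series of degree $O(m/K)$. Below, $C$ depends only on $H$.

Fix $K\ge2$, and put $c^*_j=H(j/K)$ and $s_j^*=c^*_j-c^*_{j-1}$. For $s\in\mathbb S_K$, write $c_j=s_1+\dots+s_j$ and

$$\Psi(s)=\sum_{j=1}^{K-1}\big[\lambda(c_j)-\lambda(c_j^*)\big].$$

*Step 1: condition (8) holds with $|\kappa|\le K(\gamma-1)+C$.* For interior $s$, let $\tau$ be the piecewise linear map with $\tau(c^*_j)=c_j$. Let $h=\tau-\mathrm{id}$ and $y_j=\log(s_j/s_j^*)$, and let $\beta$ be as in (5). Then

$$D_G(\tau)=\sum_js_j^*\rho(\mathrm e^{y_j})=-\sum_js_j^*y_j .$$

Define $w_j=w(0)+K^{-1}\sum_{i=1}^{j-1}\dot\lambda(c^*_i)$. Each cell $[c^*_{j-1},c^*_j]$ has $w$-mass $1/K$ and length at most $d/K$, and $\dot w=\dot\lambda w$. Hence $|w_j-w|\le C/K$ on the $j$-th cell.

Use $\lambda(c_j)-\lambda(c_j^*)=\dot\lambda(c_j^*)h(c_j^*)+\beta(c_j^*)$ and sum by parts. Since $s_j-s^*_j=s^*_j(y_j+\rho(\mathrm e^{y_j}))$, we obtain

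$$\frac{\Psi(s)}K=-\sum_{j=1}^Kw_js_j^*y_j-\Big[\sum_{j=1}^Kw_js_j^*\rho(\mathrm e^{y_j})-\frac1K\sum_{j=1}^{K}\beta(c^*_j)\Big], \tag{10}$$

where $\beta(c_K^*)=0$. The bracket is a discretization of (5). Its first sum differs from $\int w\rho(\dot\tau)$ by at most $CD_G/K$. Its second term differs from $\int w\beta$ by at most $\|\dot\beta\|_1/K$. Moreover

$$\dot\beta=(\dot\lambda\circ\tau-\dot\lambda-\ddot\lambda h)+(\dot\lambda\circ\tau-\dot\lambda)\dot h,$$

so $|\dot\beta|\le C(h^2+|h\dot h|)$, and (4) gives $\|\dot\beta\|_1\le CD_G$.

The bracket in (10) is therefore at most $(\gamma+C/K)D_G(\tau)$. This proves (8) with

$$\kappa_j=K(\gamma+C/K-w_j)s_j^*.$$

As $\gamma\ge\max w$, these numbers are nonnegative if $C$ is large enough. The bound on $|\kappa|$ follows from $\sum_jw_js^*_j=1+O(1/K)$.

Lemma 6.3 now gives $M$ and $\Phi\in\mathcal P_K$ representing $\mathrm e^{M\Psi}$, with

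$$\Phi(s^*)=1,\qquad\Phi^\sharp(s^*)\le M\big(K(\gamma-1)+C\big). \tag{11}$$

*Step 2: short increments of $\lambda$ have small degree.* Fix $B>\|\dot\lambda\|_\infty$. By Lemma 6.2, $\dot\lambda(x)+B=A(x,1-x)$ for some $A\in\mathcal P_2$. The series

$$J(s_1,s_2,s_3)=s_2\int_0^1A\big(s_1+ts_2,\ (1-t)s_2+s_3\big)\,\mathrm dt$$

has nonnegative coefficients, and $J_{N+1}\le s_2\sup_{\mathbb S_2}A_N$ on $\mathbb S_3$. So $J\in\mathcal P_3$ and $J^\sharp\le Cs_2$. For $0\le c\le v\le c'\le1$,

$$\lambda(v)=\lambda(c)-B(c'-c)+\big\{J(c,v-c,1-v)+B(c'-v)\big\}. \tag{12}$$

The expression in braces belongs to $\mathcal P_4$ as a series in the four gaps. Its image under $\sharp$ is at most $C(c'-c)$.

*Step 3: assembly.* Let $\ell=Mr$ and $m=K\ell$, with $r$ an integer. For $v_1\le\dots\le v_m$, put $c_0=0$, $c_K=1$ and $c_j=v_{j\ell}$ for $0<j<K$. Let $\bar s=(c_j-c_{j-1})_{j\le K}$. Apply (12) to each $v_i$ with $(j-1)\ell<i\le j\ell$, taking $(c,c')=(c_{j-1},c_j)$. Summation gives

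$$\sum_{i=1}^m\lambda(v_i)=\text{constant}+\ell\,\Psi(\bar s)+\Theta,$$

where $\Theta\in\mathcal P_{m+1}$ is a series in the spacings and $\Theta^\sharp\le C\ell$. Thus a positive multiple of $\Phi(\bar s)^r\mathrm e^\Theta$ represents $\prod_iw(v_i)$. Lemma 6.1 provides an exact rank selection with

$$\mathbb ET\le m+r\,\mathbb E\big[(\Phi^\sharp/\Phi)(\bar S)\big]+C\ell,$$

where $\bar S$ is computed from an $m$-sample with density $w$.

Let $r\to\infty$ with $K$, $M$ and $\Phi$ fixed. Sample quantiles are consistent, so $\bar S\to s^*$ in probability. The function $\Phi^\sharp/\Phi$ is continuous on the compact set $\mathbb S_K$. By (11),

$$\limsup_{r\to\infty}\ \mathbb ET/m\le\gamma+C/K .$$

Choose $K$ and then $r$ to obtain a selection with $m_0$ outputs and $\mathbb ET\le(\gamma+\varepsilon/2)m_0$. For general $m$, concatenate $\lceil m/m_0\rceil$ independent copies and discard the extra outputs. □

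6.4. **Proof of Proposition 4.1.** The constants in (2) can be bounded uniformly in $k$, so $\gamma$ is bounded. An exact selection with one output writes $w=\mathbb E\,g$, where $g$ is the Beta density with parameters $(i_1,T-i_1+1)$. Now

$$\ddot g(v)\ge g(v)\,\frac{\mathrm d^2}{\mathrm dv^2}\log g(v)\ge-\frac{T\,g(v)}{v^2(1-v)^2}.$$

For smooth $\chi$ with compact support in $(0,1)$ and $0\le\chi\le v^2(1-v)^2$, integration by parts gives $-\int\chi\ddot w=-\mathbb E\int\chi\ddot g\le\mathbb ET$. Taking the supremum over $\chi$ yields $\mathbb ET\ge\int v^2(1-v)^2(\ddot w)_-\ge ck$. □

6.5. **Proof of Theorem 4.2.** The distance between $\bigotimes_j\mathcal N(0,r_j)$ and the standard Gaussian law is nondecreasing in each $r_j\ge1$. Indeed, it is attained on a set $\{\sum\alpha_jx_j^2\le c\}$ with $\alpha_j\ge0$, and the probability of each such set is nonincreasing in $r_j$.

*Lower bound.* Fix $k$ and $\varepsilon>0$. By density and simultaneous diagonalization, there are smooth $h_1,\dots,h_k\in\mathbb H$, orthonormal for $I_G$ and orthogonal for $I_F$, with $\sigma_j':=I_F(h_j)\ge\sigma_j-\varepsilon$. Keep only those with $R\sigma'_j>1$.

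For small $\theta$, let $G_\theta=\mathrm{id}+\sum\theta_jh_j$ and $F_\theta=W\circ G_\theta$. Both families are differentiable in quadratic mean at $0$, with information matrices $I$ and $\mathrm{diag}(\sigma'_j)$.

For a direct $m$-sample, let $\hat\theta_j$ be the average of the $j$-th score divided by $\sigma_j'$. Under $\theta=x/\sqrt n$, Le Cam's third lemma gives $\sqrt n(\hat\theta-\theta)\Rightarrow\mathcal N(0,\Gamma_0)$, where $\Gamma_0=\mathrm{diag}(1/(R\sigma_j'))$. Let $E$ be the centred ellipsoid on which this density exceeds the standard one.

Apply $\hat\theta$ to the output of a nearly optimal kernel. This gives an estimator based on $G_\theta^{\otimes n}$ such that, for each $x$,

$$\mathbb P\big(\sqrt n(\hat\theta-\theta)\in E\big)\ge\mathcal N(0,\Gamma_0)(E)-\delta(n,m)-o(1).$$

The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) states that the local maximal risk for a bowl-shaped loss is asymptotically at least the mean of that loss under $\mathcal N(0,I)$. Applied to $\mathbb 1_{E^c}$ along any subsequence, it gives

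$$\liminf\delta(n,m)\ge\|\mathcal N(0,\Gamma_0)-\mathcal N(0,I)\|_{TV}.$$

Rescale the coordinates and let $\varepsilon\to0$, then $k\to\infty$. We obtain $\liminf\delta(n,m)\ge\Delta(R)$. If $R>a$, then $R\sigma_j\ge R/a>1$ for all $j$, so $\Delta(R)=1$ and we are done.

*Upper bound: cut points.* Let $R<a$. We work with uniform data and target density $w$. Fix $\eta\in(0,1)$ with $(1-\eta)^2>R/a$, take $K$ large, and put $t_j=j/K$. For $z\in\mathbb R^{K-1}$, let $h_z\in\mathbb H$ interpolate the points $(t_j,z_j)$ linearly.

We use that finitely many central order statistics are asymptotically normal in total variation. For uniform samples this follows from Stirling's formula and Scheffé's lemma, and it is preserved by the $C^1$ map $H$.

Let $c'_j$, $0<j<K$, be the order statistic of rank $\lfloor mW(t_j)\rfloor$ in an $m$-sample from $w$. Then $\sqrt n(c'-t)\to\mathcal N(0,\Gamma)$ in total variation. Here $\Gamma$ is the covariance at the points $t_j$ of the process

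$$\zeta=\frac{\mathbb B\circ W}{\sqrt R\,w},$$

with $\mathbb B$ a Brownian bridge. Let $\Sigma$ be the covariance of $(\mathbb B(t_j))_j$. With $z_0=z_K=0$, the Cauchy–Schwarz inequality gives

$$z^\top\Sigma^{-1}z=I_G(h_z),\qquad z^\top\Gamma^{-1}z=R\sum_{j=1}^K\frac{(w(t_j)z_j-w(t_{j-1})z_{j-1})^2}{W(t_j)-W(t_{j-1})}\le R\,I_F(h_z).$$

So in a suitable basis $\Sigma=I$ and $\Gamma=\mathrm{diag}(1/r_j)$, with $r_j\le R\sigma_j$.

Draw a centred Gaussian vector $\xi$ whose covariance in this basis is $\mathrm{diag}((1/r_j-1)_+)$. In the original coordinates, select the cut points

$$c_j=V_{\lfloor nt_j+\sqrt n\xi_j\rfloor:n},\qquad 0<j<K.$$

These ranks are admissible and increasing with probability tending to one. On any failure we return $m$ arbitrary observations. Now $\sqrt n(c-t)\to\mathcal N(0,\Sigma+\mathrm{Cov}\,\xi)$ in total variation. By the monotonicity noted above, the limiting distance between the laws of $c$ and $c'$ is at most $\Delta(R)$.

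*Upper bound: filling the blocks.* Put $c_0=0$ and $c_K=1$. Given its cut points, the target has $m_j\le(R/a+o(1))n/K$ independent points in block $j$, with density proportional to $w$. Given $\xi$ and $c$, the data in block $j$, rescaled to $(0,1)$ and randomly ordered, are independent and uniform. Their number is $n/K+O_P(\sqrt n)$.

Use $\lfloor\eta n/K\rfloor$ of them to form an empirical distribution function $\hat G_j$. Accept each remaining point $x$ with probability

$$w\big(t_{j-1}+\hat G_j(x)/K\big)\Big/\max_{[t_{j-1},t_j]}w,$$

and keep the first $m_j$ accepted points. Return these points and the cut points in random order. Only ranks have been used.

For large $K$ the acceptance probability is at least $1-\eta$. By the choice of $\eta$, enough points are accepted with probability tending to one. We may therefore treat the supply in each block as infinite. Given $\hat G_j$, the kept points are then i.i.d. with density proportional to $w(t_{j-1}+\hat G_j(\cdot)/K)$.

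Two densities on $(0,1)$ proportional to $\mathrm e^{\phi_1}$ and $\mathrm e^{\phi_2}$, with $|\phi_i|\le\|\lambda\|_\infty$, have divergence at most $C\inf_{\alpha\in\mathbb R}\int(\phi_1-\phi_2-\alpha)^2$. Compare both log-densities in block $j$ with $\lambda(t_{j-1}+x/K)$, and use $\mathbb E\int(\hat G_j(x)-x)^2\mathrm dx\le CK/(\eta n)$.

At common cut points $t+z/\sqrt n$, the divergence between the two fillings, averaged over the $\hat G_j$, is then at most

$$\frac C{\eta K}+Cn\Big\|(I-\Pi_K)\big(\lambda\circ(\mathrm{id}+h_z/\sqrt n)-\lambda\big)\Big\|_2^2 ,$$

where $\Pi_K$ is the projection on functions constant on each $(t_{j-1},t_j)$. For each $z$, the second term tends to $C\|(I-\Pi_K)(\dot\lambda h_z)\|_2^2$.

Pinsker's inequality and dominated convergence now give

$$\limsup\delta(n,m)\le\Delta(R)+\mathbb E\min\Big\{1,\Big(\frac C{\eta K}+C\|(I-\Pi_K)(\dot\lambda\zeta_K)\|_2^2\Big)^{1/2}\Big\},$$

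where $\zeta_K$ interpolates $\zeta$ linearly at the points $t_j$. As $K\to\infty$, $\zeta_K\to\zeta$ uniformly almost surely, and $\Pi_K\to I$ strongly in $\mathbb L^2$. So the last term tends to zero. □

6.6. **Proof of Corollary 4.1.** By Theorem 4.1, there is an exact selection with $m_0$ outputs, $\mathbb ET<m_0/R$, and all moments of $T$ finite. Run $\lceil Rn/m_0\rceil$ independent copies. By the Marcinkiewicz–Zygmund and Markov inequalities, they need more than $n$ observations with probability $O(n^{-p-q})$, whatever $F$ is. On the complementary event, apply $\hat\theta$ to the first $\lfloor Rn\rfloor$ outputs. Otherwise return a fixed value.

For the converse, note that $F=W\circ G$ and that $W$ is a smooth link. □

6.7. **Proof of Proposition 5.1.** (i) The function $\dot\lambda$ is the derivative of $1/\dot H$ composed with $W$. So $\lambda$ is convex and $\beta\ge0$ in (5). Hence $\gamma\le1/a$, and Proposition 3.1 gives equality. In the three examples, $1/\dot H$ is proportional to $\mathrm e^{\mu u}$, $(1-pu)^{1-k}$ and $(1+cu)^{r+1}$ with $r>0$, respectively.

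(ii) Let $u=\log k/(k-1)$ and $v=H(u)$. Then $\dot H(u)=\frac12+\frac k2(1-u)^{k-1}\le1$ and $v\to1/2$. Take the tent function $h\in\mathbb H$ with peak $h(v)=1$. Then $I_G(h)\to4$, while the Cauchy–Schwarz inequality gives $I_F(h)\ge w(v)^2/W(v)\ge1/u$.

(iii) Let $N=k$ with probability $1/2$, and otherwise let $N=\min(S,k)$, where $\mathbb P(S\ge j)=j^{-1/4}$ for $j\geq 1$. Then $a$ does not depend on $k\ge2$, and $\mathbb P(N=j)\ge cj^{-5/4}$ for $j\le k$. Keeping the terms with $N\le1/u$ gives

$$\dot H(u)=\mathbb E\big[N(1-u)^{N-1}\big]\ge c\min(k,1/u)^{3/4}.$$

For $u\le1/2$, split $|\ddot H(u)|=\mathbb E[N(N-1)(1-u)^{N-2}]$ at $N=u^{-9/8}$. This yields

$$|\ddot H(u)|\le2\min(k,u^{-9/8})\dot H(u)+4\sup_jj^2\exp(-j^{1/9}).$$

For $u\ge1/2$, $|\ddot H|$ is bounded uniformly in $k$. Hence $|\ddot H|/\dot H^2\le Cu^{-3/8}$ and $\int\dot w^2/w=\int\ddot H^2/\dot H^4\le C$. It follows that

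$$I_F(h)\le\frac2aI_G(h)+2\|h\|_\infty^2\int\frac{\dot w^2}w\le C\,I_G(h),$$

so $\sigma_1$ is bounded.

Finally, put $x=1-a/2$. Since $H(1/2)\le x$ and $H(1/k)\ge(1-\mathrm e^{-1})/2>1/4$, we have $W(x)\ge1/2$ and $W(1/4)\le1/k$. Fix a piecewise linear $\tau$ with $\tau(x)=1/4$. Then $D_G(\tau)$ does not depend on $k$, while data processing on the event $[0,x]$ gives $D_F(\tau)\ge\frac12\log k-\log2$. □

## References

Axelrod, B., Garg, S., Han, Y., Sharan, V., and Valiant, G. (2024). On the statistical complexity of sample amplification. *Ann. Statist.*, 52. arXiv:2201.04315.

Comte, F. and Rebafka, T. (2012). Adaptive density estimation in the pile-up model involving measurement errors. *Electron. J. Stat.*, 6:2002–2037.

Comte, F. and Rebafka, T. (2015). Nonparametric weighted estimators for biased data. Preprint, January 9, 2015.

Efromovich, S. (2004). Density estimation for biased data. *Ann. Statist.*, 32:1137–1161.

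Holtz, O., Nazarov, F., and Peres, Y. (2011). New coins from old, smoothly. *Constr. Approx.*, 33:331–363.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 4:213–219.

Le Cam, L. (1974). On the information contained in additional observations. *Ann. Statist.*, 2:630–649.

Li, Z. and Liu, T. (2026). Ranking experiments under sequential sampling. arXiv:2608.19897.

Mendo, L. (2019). An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stochastic Process. Appl.*, 129:4366–4384.

Mu, X., Pomatto, L., Strack, P., and Tamuz, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, 89:475–506.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.*, 15:93–115.

Torgersen, E. (1991). *Comparison of Statistical Experiments*. Cambridge University Press.

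Valero, J. and Ginebra, J. (2025). On statistical model extensions based on randomly stopped extremes. *SORT*, 49:43–72.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vardi, Y. (1982). Nonparametric estimation in the presence of length bias. *Ann. Statist.*, 10:616–620.

Wald, A. (1945). Sequential tests of statistical hypotheses. *Ann. Math. Statist.*, 16:117–186.
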